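# How Long Can the Magic Mirror Run? Exponential Worst-Case Convergence and PSPACE-Hardness in Time-sharing Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The magic mirror method (MMM) schedules a round of federated learning on a shared channel by alternately sorting the uploading order and the distributing order. It stops at the first iteration that fails to shorten the round, and it has been observed to converge in two iterations. We ask how long it can run, and what its later iterations can achieve, when the distributing, training and uploading times are arbitrary positive integers. One iteration always gives a 3/2-approximation. Nevertheless, on some $N$-node instances with $O(N)$-bit times, MMM from a uniformly random start performs $2^{\Omega(N)}$ iterations with probability $1-O(1/N)$. From a prescribed start, it can stay a factor $3/2-\varepsilon$ above the optimum for exponentially many iterations and then return an exactly optimal schedule. Given an instance and a start, it is PSPACE-hard to tell whether the result will be optimal or at least $3/2-\varepsilon$ times the optimum. The lower bounds hold under every tie-breaking rule and use unequal distributing and uploading times.**

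***Index Terms*—Federated learning, Time-sharing scheduling, Magic mirror method, Local search, PSPACE-hardness.**

## I. INTRODUCTION

In a round of federated learning, an aggregator sends a model to its nodes, waits while they train, and collects the results. When all transfers share one channel, the length of the round depends on the order of distribution and the order of uploading. Ma *et al.* [1] choose these orders, within each unit of their FRACTAL topology, by the magic mirror method (MMM). If one order is fixed, a sort finds the best choice of the other, and MMM alternates the two sorts. They prove that it terminates. In their experiments it converges in two iterations and is usually optimal.

This raises a question: *are the later iterations ever needed, and how many can there be?* Three features of MMM appear to rule out a long run.

- **Exact Steps:** Each sort is optimal among all $N!$ orders, so an adversary has no poor improving move to select.
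- **Strict Stopping Rule:** The objective is a single maximum. One iteration without a strict decrease ends the run, whatever is changing elsewhere in the schedule.
- **Random Start:** The initial order is random, so a bad configuration has to assemble itself.

We show that the two sorts can nevertheless drive an arbitrary Boolean circuit for exponentially many steps, while the completion time counts down. Our contributions are the following.

- We construct $N$-node instances on which MMM, from a uniformly random start, performs $2^{\Omega(N)}$ iterations with probability $1-O(1/N)$ (Theorem 2). In terms of the magnitude of the integer data, this matches an elementary upper bound (Theorem 1) up to polylogarithmic factors.
- We prove that predicting the returned uploading order is PSPACE-hard, even from a random start (Theorem 3).
- For a prescribed start, we show that MMM can reach the optimum after exponentially many iterations at ratio at least $3/2-\varepsilon$, and that deciding whether it will do so is PSPACE-hard (Theorem 4). Hence 3/2 is the exact threshold for estimating its final completion time from a given start, unless P = PSPACE (Corollary 2).

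These are worst-case results. The instances are artificial, and they do not contradict the experiments in [1].

Section II discusses earlier work. Section III states the model, and Section IV gives the upper bounds. Section V embeds networks of small sorting problems into one instance, and Section VI builds a network that computes. Section VII derives the lower bounds, and Section VIII concludes.

## II. RELATED WORKS

### A. Time-sharing Scheduling

The scheduling problem of [1] is the single-master problem of Sahni and Vairaktarakis [2], who gave a 3/2-approximation. The ratio in Theorem 1 is therefore only a baseline. With separate channels for the two directions, the problem becomes the two-machine flow shop with minimum delays, which is strongly NP-hard even for unit operations [3].

Each sort in MMM is Jackson's rule [4]. Re-optimizing one machine at a time is also a step of the shifting bottleneck procedure [5]. We know of no earlier worst-case analysis of MMM beyond its finite termination [1, Theorem 2].

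### B. Complexity of Iterative Algorithms

The closest scheduling result is due to Rohwedder, Safari and Vredeveld [6]. For makespan on identical machines, they exhibit an exponentially long sequence of improving 3-swaps, with an adversary choosing the start and the moves. In Theorem 2 the adversary chooses neither.

Predicting the outcome of local search from a given start is PSPACE-complete for many problems [7], and related results hold for the simplex method [8], [9]. We follow this line of work in making the algorithm simulate a computation.

Driving such a simulation by an exponentially long clock is an idea that Orponen used for Hopfield networks [10]. Our amplifier resembles a domino logic gate [11], and dual-rail encoding and carry-save counting are standard. What is specific to MMM is that the clock must lower the maximum in every iteration.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

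### A. Completion Time

Node $i$ has distributing time $a_i$, training time $c_i$ and uploading time $b_i$. Put $A=\sum_i a_i$ and $B=\sum_i b_i$. By [1, Lemma 1], all distributions may precede all uploads. A schedule is then a pair $(\sigma,\rho)$, where $\sigma$ is the distributing order and the *mirror order* $\rho$ is the reverse of the uploading order.

Let $x_i$ be the sum of $a_j$ over $i$ and the nodes ahead of it in $\sigma$. Let $y_i$ be the sum of $b_j$ over $i$ and the nodes ahead of it in $\rho$. The *height* of $i$ is $z_i=x_i+c_i+y_i$. By [1, Eq. (34)], the completion time is

$$L(\sigma,\rho)=\max\{A+B,\ \max_i z_i\}.\tag{1}$$

We write OPT for its minimum.

### B. Magic Mirror Method

MMM starts from a distributing order $\sigma_0$. Iteration $t\ge1$ consists of two sorts, with ties broken arbitrarily.

1. The *up-sort* arranges $\rho$ by non-increasing *up-key* $x_i+c_i$. The resulting completion time is $L_{t-1/2}$.
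2. The *down-sort* arranges $\sigma$ by non-increasing *down-key* $y_i+c_i$. The resulting completion time is $L_t$.

A *run* is an infinite sequence of such iterations. MMM returns the current schedule after the first iteration $t\ge 2$ whose tested value is not smaller than the previous one. The natural tested value is $L_t$. As printed, [1, Alg. 2] reuses the keys of its first step and so tests $L_{t-1/2}$. All our results hold for both tests.

Call a run *steady up to* $t_0$ if

$$L_{3/2}<L_1\quad\text{and}\quad L_t<L_{t-1/2}\ \text{ for }2\le t\le t_0.$$

No sort increases $L$, by Lemma 1 below. So on such a run neither test stops MMM in iterations $1,\dots,t_0$.

## IV. CONVERGENCE ANALYSIS

**Lemma 1** ([4], [1])**:** *Each sort minimizes the largest height when the other order is fixed.*

*Proof.* Suppose that $j$ is directly ahead of $i$ and its key is at most that of $i$. After they are exchanged, both heights are at most the old height of $i$. Such exchanges transform any order into any sorted order. □

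**Theorem 1:** *From any start, $L_1\le \mathrm{OPT}+\min\{A,B\}\le\frac32\mathrm{OPT}$. With integer times, MMM performs at most $\min\{A,B\}+3$ iterations.*

*Proof.* Let $(\sigma^*,\rho^*)$ be optimal, and let $\rho_1$ be the result of the first up-sort. Changing $\sigma$ changes each height by at most $A$, and changing $\rho$ changes it by at most $B$. Lemma 1 gives

$$L_1\le L(\sigma_0,\rho^*)\le\mathrm{OPT}+A,\qquad L_1\le L(\sigma^*,\rho_1)\le \mathrm{OPT}+B.$$

Also $\mathrm{OPT}\ge A+B$. The tested values other than the first and the last are distinct integers in $[\mathrm{OPT},L_1]$. □

Our constructions use zero and fractional times. The next lemma removes them.

**Lemma 2:** *Let all times of an $N$-node instance be multiples of $\nu$, and add $\nu/(4N)$ to every $a_i$ and $b_i$. Then every run of the new instance is a run of the old one. Heights and completion times rise by at most $\nu/2$, and steady runs remain steady.*

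*Proof.* Each key rises by at most $\nu/4$, so strict inequalities between keys persist. Each term of (1) rises by at most $\nu/2$, so strict inequalities between completion times persist. □

Multiplying by $4N/\nu$ then makes all times integers.

## V. EMBEDDING A NETWORK INTO ONE INSTANCE

### A. Networks

**Definition 1:** *A network is a set of nodes $e$ with $a_e,b_e\ge0$ and a rational offset $h_e$. The nodes are partitioned into nonempty cells and, independently, into nonempty junctions. A configuration orders each cell and each junction.*

In a network, $x_e$ is the prefix sum of the $a$'s within the cell of $e$, and $y_e$ is the prefix sum of the $b$'s within its junction. Keys and heights are defined as before, with $h_e$ in place of $c_e$. An up-sort sorts every junction and a down-sort sorts every cell. Lemma 1 applies to each of them separately.

In a *run* of a network, the first up-sort is replaced by an arbitrary ordering of the junctions. The *length* of a node is $a_e$, and the length of a cell is the sum over its nodes. A network is *admissible* if no key is positive in any configuration. This implies $h_e\le0$.

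### B. The Embedding

Take an admissible network with $\mu$ nodes, cells $1,\dots,U$ and junctions $1,\dots,V$. Fix $0<\gamma\le1$, and put $R=2+\sum_e(a_e+b_e+|h_e|)$. All keys of the network lie in $(-R,0]$.

We add $V$ *up-spacers* with $a=0$ and $\mu+U$ *down-spacers* with $b=0$. Of the latter, $\mu$ are *long* and have $a=2UR$, and the rest are numbered. The instance has $N\le4\mu$ nodes. The intended *layout* is:

- $\sigma$: all up-spacers, the long spacers, down-spacer 1, cell 1, …, down-spacer $U$, cell $U$.
- $\rho$: all down-spacers, up-spacer 1, junction 1, …, up-spacer $V$, junction $V$.

Choose the $a$-value of down-spacer $u$ so that it ends at $X_u=2\mu UR+2uR$. This determines $A$, and

$$A-X_u<2UR\quad\text{for all }u.\tag{2}$$

Choose the $b$-value of up-spacer $v$ so that it ends at $Y_v=2v(A+R)$. This determines $B$.

Put $K=A+B+R$. A node $e$ in cell $u$ and junction $v$ gets

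$$c_e=K+h_e-X_u-Y_v.$$

Each spacer gets the training time that makes its height $K+\gamma$ in the layout. All training times are positive. In the layout, each network node has its network height plus $K$.

Call $\sigma_0$ *good* if, for every network node $e$, some long spacer follows $e$ or precedes the up-spacer of the junction of $e$.

**Lemma 3:** *(a) From a good start, every sort produces an order that follows the layout, and these orders induce a run of the network.*

*(b) A uniformly random start is good with probability at least $1-4/N$.*

*(c) Let $e$ and $f$ share a junction, with $e$ in cell 1 and $f$ in another cell. If $f$ precedes $e$ in $\sigma_0$, the first up-sort puts $e$ ahead of $f$.*

*Proof.* (a) Suppose that $\rho$ follows the layout. An up-spacer has down-key $K+\gamma$. A down-spacer meant to end at $\xi$ has down-key $K+\gamma-\xi$. A node of cell $u$ has its network down-key plus $K-X_u$. Since $X_{u+1}-X_u=2R$, the down-sort follows the layout and sorts each cell by its network keys. The same argument applies to an up-sort when $\sigma$ follows the layout.

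It remains to treat the first up-sort. Let $x$ denote prefix sums in $\sigma_0$. The up-keys of up-spacer $v$ and of the nodes of junction $v$ differ from $K-Y_v$ by less than $A+R$. Those of the down-spacers exceed $K-A$. So these groups appear in the intended order.

For up-spacer $s$ and a node $e$ of its junction lying in cell $u$, the difference of up-keys is

$$\gamma-h_e+x_s+(A-x_e)-(A-X_u).$$

Goodness gives $x_s+(A-x_e)\ge2UR$, so this is positive by (2).

(b) The condition fails for $e$ only if its up-spacer precedes, and $e$ follows, all $\mu$ long spacers. This has probability $1/((\mu+1)(\mu+2))$. The sum over $e$ is less than $1/\mu\le4/N$.

(c) The difference of up-keys is at least $(h_e-h_f)+2R+(x_e-x_f)>0$. □

## VI. A NETWORK THAT COMPUTES WHILE COUNTING DOWN

Two nodes, called hands, will take turns at being highest. Small nodes ahead of the high hand fall behind it one at a time, which lowers the maximum in every iteration. Meanwhile a circuit loads a smaller number ahead of the other hand. The hands then exchange roles, and this exchange is the clock of the circuit.

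### A. Wires and Cells

Let $\gamma\le1/64$ be small and $\Lambda\ge40$ be large. Both are fixed in Section VI-C.

A *wire* is a junction with two nodes, a *tap* $e$ and a *switch* $f$. It has parameters $\theta$ and $\kappa^-<\kappa^+$. With $w=\kappa^+-\kappa^-$, set

$$(a_e,b_e,h_e)=(0,\ w,\ \theta-w),\qquad a_f>0,\quad (b_f,h_f)=(0,\ \kappa^-).$$

The tap always has down-key $\theta$. The switch is *on* if it is behind the tap, and then has down-key $\kappa^+$. Otherwise it is *off* and has down-key $\kappa^-$.

The cell of the tap is the *source* of the switch, and is said to *feed* it. All taps of a cell have the same $\theta$, which is never the down-key of another kind of node in that cell. After down-sort $t$ they therefore have a common height

$$Z(t)=\theta+\text{total length of the cell's nodes with down-key above }\theta.$$

The cell is *on* in iteration $t$ if $Z(t)>0$, and *off* otherwise. The next up-sort compares $Z(t)-w$ with $\kappa^-+x_f(t)$. Hence

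$$f\text{ is on in iteration }t+1\text{ if }Z(t)>\kappa^++x_f(t),\ \text{ and off if }Z(t)<\kappa^++x_f(t).\tag{3}$$

We call $\kappa^++x_f(t)$ the *threshold* of $f$. A switch *copies* if it is on in iteration $t+1$ exactly when its source is on in iteration $t$. Table I lists the types of cells.

**TABLE I: Cells. A switch is written as (length; $\kappa^-,\kappa^+$).**

| Cell | Nodes other than taps | $\theta$ |
|---|---|---|
| Ground | none | $-1$ |
| OR gate | $k$ switches $(\ell;-\Lambda,0)$ | $-\ell/2$ |
| AND gate | $k$ switches $(\ell;-\Lambda,0)$ | $-(k-\frac12)\ell$ |
| Amplifier | data switch $(4;-8,-4)$, clock switch $(4;-\Lambda,-5)$ | $-6$ |
| Buffer | one switch $(20;-\Lambda,-20+7\gamma)$ | $-20+6\gamma$ |
| Display | a hand of length 10, digits $(\,\cdot\,;-20,0)$ of total length $\delta<\gamma$, a guard $(2\gamma;-\Lambda,-10)$, a reset $(2\gamma;-\Lambda,0)$ | $-5$ |

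A gate computes the OR or AND of its switches, with $|Z|\ge\ell/2$. An amplifier is on exactly when both its switches are on, with $|Z|\ge2$. A buffer has $Z=6\gamma$ if its switch is on, and $Z<-19$ otherwise.

### B. The Two Hands

There are two displays, numbered 0 and 1. Their hands have $(a,b,h)=(10,10,-42)$. The hands share a junction with one more node, the *divider*. It has $(a,b,h)=(10,20,-42+\gamma)$ and is alone in its cell.

Let $E_r(t)$ be the total length ahead of hand $r$ in its display after iteration $t$. The three up-keys are $-32+E_0(t)$, $-32+E_1(t)$ and $-32+\gamma$. So the next up-sort arranges the hands and the divider by non-increasing $E_0(t)$, $E_1(t)$ and $\gamma$. Table II gives the three possible positions of a hand.

**TABLE II: Positions of a hand.**

| Position in the junction | Down-key | Switches ahead after the down-sort |
|---|---|---|
| *Low*: ahead of the divider | $-32$ or $-22$ | all digits, and the guard and reset if on |
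| *Middle*: second, behind the divider | $-12$ | all switches that are on |
| *High*: last | $-2$ | the digits that are on, and the reset if on |

A high hand has height $8+E_r$. A display has $Z\ge5$ if its hand is high, and $Z<-4$ otherwise.

### C. Wiring a Program

A *program* consists of an integer $n\ge2$, a Boolean circuit $F$ mapping states to states, and a state $\omega_0$. Put $\omega_{s+1}=F(\omega_s)$. The state includes a *flag* bit, which never returns from 1 to 0. It also includes counter bits $\alpha_i,\beta_i$ for $0\le i<n$, initially 0 and updated by

$$\alpha_i'=\alpha_i\oplus\beta_i,\qquad \beta_0'=1,\qquad \beta_{i+1}'=\alpha_i\wedge\beta_i\quad(i<n-1).$$

The value $\sum_i2^i(\alpha_i+\beta_i)$ rises by one whenever it is below $2^n$. It therefore equals $s$ in $\omega_s$ for all $s\le2^n$.

Carry each bit on two *rails*, one for the bit and one for its complement. By De Morgan's laws and padding, $F$ becomes an AND/OR circuit with $d\ge1$ layers, in which each gate reads only the previous layer. Write constants as $\beta_0\vee\neg\beta_0$ and $\beta_0\wedge\neg\beta_0$, so that all-zero input rails give all-zero output rails. Put

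$$P=d+8,\quad \tau_j=(j+4)P,\quad m=\tau_1-2,\quad W=2(2^n-1),\quad T=\tau_1+2^{n+1}P-1.$$

*Epoch* $j\ge0$ consists of iterations $\tau_j,\dots,\tau_{j+1}-1$. Besides the displays, the divider and one ground, the network has the following parts.

*1) Start-up Gates:* These are OR gates $\Phi_1,\dots,\Phi_m$ and two timers. The switches of $\Phi_t$ have length $\ell_t=50m\cdot4^{m-t}$. Gate $\Phi_1$ has $n$ switches fed by the ground, and $\Phi_{t+1}$ has one switch fed by $\Phi_t$.

The timers are OR gates with $\ell=24$. One is fed by $\Phi_1,\dots,\Phi_{\tau_0-4}$ and feeds reset 0. The other is fed by $\Phi_1,\dots,\Phi_{\tau_1-5}$ and feeds reset 1.

*2) Main Loop:* Each rail has an amplifier whose clock switch is fed by display 0. The amplifiers feed the layered circuit. Each output rail feeds a chain of $3P$ one-input gates, which supplies delayed copies of it.

*3) Windows:* A *window* on output rail $o$ with interval $[i,i']$ is an OR gate fed by the copies of $o$ with delays $i-d-2,\dots,i'-d-2$. It is *held until* $k$ if it is also fed by $\Phi_1,\dots,\Phi_{k-1}$. Table III lists the windows and the digits of display $r$. There $\pi=(2-r)P$, and $\lambda$ is a unit fixed below.

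**TABLE III: Windows.**

| The window feeds | Rail | Interval | Held until |
|---|---|---|---|
| the data switch of rail $o$ | $o$ | $[2P,2P]$ | $\tau_0$, if $o=1$ in $\omega_0$ |
| a buffer, which feeds guard $r$ | $\beta_0$ | $[(r+1)P-2,(r+2)P-5]$ | – |
| a binary digit of length $2^{i+1}P\lambda$ | each of $\neg\alpha_i$, $\neg\beta_i$ | $[\pi-2,\pi+P-2]$ | $\tau_1-2$, if $r=0$ |
| unit digit $k$ of length $\lambda$, for $\pi-P<k<2P$ | $\beta_0$ | $[\pi-2,\min\{\pi,k\}+P-2]$ | – |
| a half digit of length $\lambda/2$ | $\beta_0$ | $[\pi-2,\pi-2]$ | – |
| the *probe*, the only switch of one more gate | $\neg$flag | $[P,3P-1]$ | $\tau_1-1$ |

Display 0 also has unit digits $1,\dots,P$, which are fed by the ground. The window in the last row is called $g$. It has one extra switch, fed by the ground.

*4) Scales:* Call a gate *small* if it is not a start-up gate. The small gates form an acyclic graph. Let $\Delta$ be four times their largest fan-in. A small gate gets $\ell=\Delta^{-i}$ if the longest path of small gates ending at it has $i$ gates.

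Let $\gamma$ be $1/16$ of the least such $\ell$, and put $\lambda=\gamma/(2P(W+1))$. In both displays, $\delta=\lambda(2PW+2P-\frac12)<\gamma$. Let $\Lambda$ be 20 plus the largest length of a cell.

*5) Stopper:* Define $D(t)=2PW\lambda$ in epoch 0, and

$$D(t)=\lambda\big(2PW-1-(t-\tau_1)\big)\quad\text{for }\tau_1\le t\le T.$$

Then $0\le D(t)<\delta$. The *stopper* is alone in its cell and in its junction, with $(a,b,h)=(10,10,-12+D(T-3))$. Its height is always $8+D(T-3)$.

The network can be built in polynomial time, and all its numbers are multiples of $\lambda/2$.

### D. Analysis of the Network

**Lemma 4:** *The network is admissible. Every switch other than a data switch or a digit copies. A data switch or digit is off in iteration $t+1$ if its source is off in iteration $t$. A data switch copies if the clock switch is off in iteration $t$. A digit copies if it is on, or its hand is low, in iteration $t$.*

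*Proof.* All down-keys are nonpositive by the listed values. So are the up-keys of the hands, the divider and the stopper. A switch has up-key $\kappa^-+x_f\le0$, since $-\kappa^-$ is at least the length of its cell.

A tap has up-key $\theta-w+x_e\le0$, since $w$ is at least the length of its cell. Indeed, $w\ge\Lambda-20$ except on wires to data switches and digits. On those wires $w\ge4$, and the source has length at most $1/4$.

The other claims follow from (3), as follows.

- A switch fed by the ground has a positive threshold, so it is off from iteration 2.
- Any other switch of a gate has a positive threshold of at most the gate's length. By the choice of lengths, this is less than $|Z|$ of its source.
- A buffer's switch has threshold $7\gamma$, and small gates have $|Z|\ge8\gamma$.
- A guard has threshold in $(-10,5\gamma)$, and its source has $Z=6\gamma$ or $Z<-19$.
- A reset has threshold in $(0,11)$, and timers have $|Z|\ge12$.
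- A clock switch has threshold $-1$ or $3$, and its source has $Z\ge5$ or $Z<-4$.
- A data switch has threshold 0 or 4. It is 0 when the clock switch is off.
- A digit has a positive threshold. It is below $5\gamma$ when the digit is ahead of its hand. □

**Lemma 5:** *Suppose that $\Phi_1$ is on in iteration 1. Then the following hold up to iteration $T$.*

*(a) For $t\ge5$, the amplifier of rail $o$ is on in iteration $t$ exactly when $t=\tau_{2s}+1$ for some $s\ge0$ and $o=1$ in $\omega_s$.*

*(b) In epoch $j$, hand $r=j\bmod2$ is high and $E_r(t)=D(t)$. For $j\ge1$, also $E_r(\tau_j-1)=D(\tau_j)+\lambda/2$.*

*(c) Gate $g$ is on in iterations $2,\dots,\tau_1-1$. In epochs $2s+1$ and $2s+2$, it is on exactly when the flag of $\omega_{s+1}$ is 0.*

*Proof. Start-up.* By Lemma 4, $\Phi_t$ is on in iteration $t$, and all its switches are off afterwards. So reset 0 is on in iterations $3,\dots,\tau_0-2$, reset 1 is on in iterations $3,\dots,\tau_1-3$, and each is off afterwards. Both hands are therefore low in iterations $4,\dots,\tau_0-1$. All clock switches, and hence all amplifiers, are off in iterations $5,\dots,\tau_0$.

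We continue by induction on the iteration. In each step below, the state of a switch or the position of a hand is derived from earlier iterations only.

*Windows.* A window held until $k$ is on in iterations $2,\dots,k$, and the start-up gates contribute nothing to it later. In an iteration $t\ge\tau_0-3$, its delayed inputs depend only on the amplifiers in iterations $t-3P+1,\dots,t-1$, and $t-3P+1\ge5$. By (a), these inputs turn it on exactly when

$$t\in[\tau_{2s}+i,\ \tau_{2s}+i']\ \text{ and }\ o=1\text{ in }\omega_{s+1},\quad\text{for some }s\ge0.\tag{4}$$

This proves (c).

A guard lags its window by two iterations. So from iteration $\tau_0-1$ on, guard $r$ is on exactly in the first $P-2$ iterations of each epoch $j\ge1$ with $j\not\equiv r \pmod 2$. In epoch 0, reset 1 is on in exactly the first $P-2$ iterations.

*Digits.* Let $t=\tau_{2s+1}+i$ with $0\le i<2P$, and let $j$ be the epoch of $t$. Consider the digits of display $j\bmod2$ whose sources are on in iteration $t-1$. By (4), these are the binary digits selected by $\omega_{s+1}$ and the unit digits $k>i$. Their total length is

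$$2P\lambda(W-s-1)+\lambda(2P-1-i)=D(t).$$

In iteration $\tau_j-2$, the selection is that of iteration $\tau_j-1$ together with the half digit. For $j=0$, the selection in iterations $\tau_0-2,\dots,\tau_1-2$ consists of all binary digits, with total length $2PW\lambda$.

In every case the selection only shrinks during iterations $\tau_j-2,\dots,\tau_{j+1}-2$. So if the hand is low in iteration $\tau_j-2$, Lemma 4 shows that its digits copy throughout this period.

*Hands.* Hand 0 is low in iterations $\tau_0-2$ and $\tau_0-1$. In the latter its guard and reset are off, so $E_0=\delta<\gamma<E_1$. It is therefore high in iteration $\tau_0$.

Now suppose that hand $r$ is low in iteration $\tau_j-2$ and high in iteration $\tau_j$, and put $r'=1-r$. Reset $r$ is off, so $E_r(t)=D(t)<\delta$ for as long as hand $r$ stays high in the epoch. The epoch has three stages.

1. In iterations $\tau_j,\dots,\tau_{j+1}-3$, the guard or the reset of display $r'$ is on, so $E_{r'}\ge2\gamma$. Each following order is (hand $r'$, divider, hand $r$).
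2. In iteration $\tau_{j+1}-2$, hand $r'$ is low with guard and reset off, so $E_{r'}=\delta$. The next order is (divider, hand $r'$, hand $r$).
3. In iteration $\tau_{j+1}-1$, hand $r'$ is in the middle with guard and reset off. Unless this is iteration $T$, we get $E_{r'}=D(\tau_{j+1})+\lambda/2<D(\tau_{j+1}-1)=E_r$. The next order is (divider, hand $r$, hand $r'$).

Thus hand $r'$ satisfies the same supposition for epoch $j+1$, and (b) follows.

*Amplifiers.* From iteration $\tau_0$ on, the source of the data switch of $o$ is on exactly in those iterations $\tau_{2s}$ for which $o=1$ in $\omega_s$. So the amplifier is off except possibly one iteration later.

Display 0 is off in iteration $\tau_{2s}-1$ and on in iteration $\tau_{2s}$. Hence the clock switch is off in iteration $\tau_{2s}$, which lets the data switch copy, and it is on in iteration $\tau_{2s}+1$. This proves (a). □

Let $M_{t-1/2}$ and $M_t$ be the largest network heights after the two sorts of iteration $t$.

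**Lemma 6:** *Suppose that $\Phi_1$ is on in iteration 1. Then $M_{3/2}<M_1$, and $M_t<M_{t-1/2}$ for $2\le t\le T-3$. From the end of iteration $T-2$ to the end of iteration $T$, the stopper is the unique highest node.*

*Proof.* A node's height is at most its down-key plus the length of its cell. By admissibility, it is at most that length. After a down-sort, a gate with all switches off has no node of positive height.

Let $1\le t\le m$. Every cell other than $\Phi_1,\dots,\Phi_t$ has length below $\ell_t/2$. Those $t$ gates have all switches off in iteration $t+1$, so $M_{t+1}<\ell_t/2$. An up-sort does not change the height of a tap, so a tap of $\Phi_t$ gives $M_{t+1/2}\ge\ell_t/2$. This covers iterations $2,\dots,\tau_1-1$.

If $k\ge1$ switches of $\Phi_1$ are on in iteration 1, the last of them has height $k\ell_1$. The next up-sort turns them off, so $M_{3/2}=(k-\frac12)\ell_1<M_1$.

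Now let $\tau_1\le t\le T$. After iteration $t$, all switches of the start-up gates are off. Nodes of the ground, small gates, buffers and amplifiers have height at most 4. The divider is not last in its junction, so its height is negative. In a display, a node with down-key 0 is ahead of the hand and has height below 1. A node with down-key at most $-5$ has height below 6.

Apart from the stopper, the highest node is therefore the high hand, at $8+D(t)$. Just before down-sort $t$, its height was

$$8+E_r(t-1)\ge8+D(t)+\lambda/2,$$

by Lemma 5(b). The stopper is no higher than $8+D(t)$ for $t\le T-3$, which gives the strict decreases. After iteration $T-2$ all other nodes are below the stopper, and they remain so by Lemma 1. □

## VII. LOWER BOUNDS FOR THE MAGIC MIRROR METHOD

Let $\mathcal I$ be the embedding of this network, with the same $\gamma$ and with the ground as cell 1. Call a start *successful* if it is good and some switch of $\Phi_1$ precedes its own tap.

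**Corollary 1:** *From a successful start, every run on $\mathcal I$ is steady up to $T-3$, and MMM stops in iteration $T-2$, $T-1$ or $T$. This remains true after Lemma 2 is applied with $\nu=\lambda/2$. A uniformly random start is successful with probability at least $1-4/N-2^{-n}$.*

*Proof.* By Lemma 3, the run induces a network run with $\Phi_1$ on in iteration 1. The stopper gives $M\ge8$, and $K>A+B$, so $L=K+M$ from the end of iteration 1. By Lemma 6 the run is steady up to $T-3$, and $L$ is constant from $L_{T-2}$ to $L_T$. Both tests therefore stop in the stated range.

Under the perturbation, the stopper is still the unique highest node in those last iterations. The layout fixes its sets of predecessors in both orders, so its height is still constant.

The $n$ wires into $\Phi_1$ are disjoint pairs of nodes, so their relative orders in $\sigma_0$ are independent and uniform. Lemma 3(b) completes the probability bound. □

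### A. Random Start

**Theorem 2:** *For every $n\ge2$ there is an instance with $N=\Theta(n)$ nodes and positive integer times at most $2^n n^{O(1)}$ with the following property. From a uniformly random start, with probability $1-O(1/N)$, MMM performs more than $2^n$ iterations under every tie-breaking rule.*

*Proof.* Use the program that consists of the counter and a flag, initially 0, with

$$\text{flag}'=\text{flag}\vee\alpha_{n-1}\vee\beta_{n-1}.\tag{5}$$

Its circuit has $O(n)$ gates, bounded fan-in and bounded depth. So $P$, $m$ and $1/\gamma$ are bounded, and $N=\Theta(n)$.

We have $\Lambda=O(n)$, $R=O(n^2)$, $A=O(n^4)$, $K=O(n^5)$ and $1/\lambda=O(2^n)$. After Lemma 2 and scaling, the times are positive integers of size $O(2^nn^6)$. Since $T-2>2^n$, Corollary 1 gives the claim. □

On these instances, the bound $\min\{A,B\}+3$ of Theorem 1 is attained up to a factor polylogarithmic in $\min\{A,B\}$.

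**Remark 1:** *The term $A+B$ in (1) is never binding in these runs. Theorem 2 therefore also holds for the alternating use of Jackson's rule in the two-machine flow shop with minimum delays, whose makespan is $\max_i z_i$.*

Deciding whether a program has flag 1 in $\omega_{2^n}$ is PSPACE-hard. To see this, let $F$ perform one step of a polynomial-space Turing machine alongside the counter, and let the flag record acceptance. Take $n\ge1000$ polynomially bounded and so large that $2^n$ exceeds the number of machine configurations.

**Theorem 3:** *For every language in PSPACE, a polynomial-time algorithm maps each word to an instance with positive integer times and two nodes $e,f$ with the following property. From a uniformly random start, with probability at least $0.99$ and under every tie-breaking rule, the schedule returned by MMM uploads $e$ before $f$ if and only if the word is in the language.*

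*Proof.* Build $\mathcal I$ from the program above and apply Lemma 2. Let $f$ be the probe and $e$ its tap. Since $N\ge n\ge1000$, the start is successful with probability at least $0.99$.

In that case MMM stops in iteration $T-2$, $T-1$ or $T$. By Lemmas 4 and 5(c), the probe is then off exactly when the flag of $\omega_{2^n}$ is 1. The probe is off when it is ahead of $e$ in the mirror order, that is, when it is uploaded after $e$. □

### B. Prescribed Start

So far the computation changes the completion time only slightly. We now let it control the whole gap that Theorem 1 allows.

**Theorem 4:** *Fix a rational $0<\varepsilon<1/2$. The following hold for positive integer times and under every tie-breaking rule.*

*(a) For every $n\ge2$ there are an instance with $\Theta(n)$ nodes and a start such that $L_t\ge(\frac32-\varepsilon)\mathrm{OPT}$ for all $t\le2^n$, and yet MMM returns an optimal schedule.*

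*(b) Given an instance and a start, it is PSPACE-hard to distinguish whether MMM returns completion time $\mathrm{OPT}$ or at least $(\frac32-\varepsilon)\mathrm{OPT}$. This holds even when $\mathrm{OPT}$ equals the total transmission time.*

*Proof.* Build $\mathcal I$ from a program. Throughout, $A$ and $B$ denote the totals of $\mathcal I$.

*1) Adding Two Nodes:* Let $v$ be the junction of the probe. Its tap $e$ lies in $g$ and has $b_e=\Lambda$. Add nodes $J$ and $J'$ with zero distributing and uploading times, and with

$$c_J=K-Y_v-\Lambda+3\gamma,\qquad c_{J'}=K+2\gamma.$$

They affect no other node. Start from the order

$$J,\ J',\ \text{down-spacers in layout order},\ \text{up-spacers},\ \text{network nodes other than taps},\ \text{taps}.$$

Its restriction to $\mathcal I$ is successful. By Lemma 3(c), the switch of $g$ fed by the ground is on in iteration 1, and so is $g$.

Suppose that $\sigma$ begins with $J,J'$ before iteration $t$. Every node of $\mathcal I$ has up-key at most $K+\gamma$. For $t=1$, this uses the fact that the down-spacers end no later than in the layout. So $J'$ becomes first in $\rho$, and its down-key is $K+2\gamma$.

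Since $\Lambda<R$, node $J$ lands behind up-spacer $v$ and ahead of any later up-spacer. Its down-key is $K+3\gamma$ if it is behind $e$, and $K+3\gamma-\Lambda$ otherwise.

For $t\ge2$, the up-key of $e$ is $K-Y_v-\Lambda+Z(t-1)$, where $Z$ refers to $g$ and $|Z|\ge8\gamma$. So $J$ is behind $e$ exactly when $g$ was on in iteration $t-1$. For $t=1$, let $g$ be cell $u$, with switch length $\ell$. Then $Z(t-1)$ is replaced by $-\ell/2+A-X_u\ge\ell/2$, so $J$ is behind $e$.

All nodes of $\mathcal I$ have down-key at most $K+\gamma$. Let $t^*$ be the first iteration in which $g$ is off, if there is one. By induction, $\sigma$ begins with $J,J'$ through iteration $t^*$. In iteration $t^*+1$, node $J'$ becomes first in $\sigma$. Node $J$ is then still ahead of every node of positive length, because their down-keys are at most $K+\gamma-2UR$. Up to this point, both new nodes have height at most $K+3\gamma$ and do not affect $L$.

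*2) Enlarging the Two Nodes:* Put $H=A+B+\max_i c_i$, which bounds every height in every schedule so far. Let $G=\lceil2H/\varepsilon\rceil$. Set $a_J=b_{J'}=G$, and add $G-H$ to every training time.

While $J$ is first in $\sigma$ and $J'$ is first in $\rho$, all keys rise by the same amount, so the sorts are unchanged. All heights rise by $3G-H$. So does the completion time, because $3G-H+K>2G+A+B$.

Call a schedule *separated* if no node has both $a_J$ in its $x$-value and $b_{J'}$ in its $y$-value. In a separated schedule, all heights are at most $H+(G-H)+G=2G$. Its completion time is thus the total transmission time, and it is optimal. Putting $J$ last in $\sigma$ and first in $\rho$ gives such a schedule. Therefore

$$\mathrm{OPT}=2G+A+B,\qquad \frac{3G-H}{\mathrm{OPT}}\ge\frac{3G-H}{2G+H}\ge\frac32-\varepsilon.\tag{6}$$

*3) The Flag of $\omega_{2^n}$ Is 0:* By Lemma 5(c), $g$ is on through iteration $T$, so $J$ and $J'$ keep their places. The stopper ends MMM by iteration $T$, as in Corollary 1. The returned completion time is at least $3G-H$.

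*4) The Flag of $\omega_{2^n}$ Is 1:* Now $t^*\le T+1-2P\le T-4$. Both sorts of iteration $t^*+1$ are as in part 1, and the resulting heights are raised by at most $3G-H$. So the run is steady up to $t^*+1$, and MMM executes iteration $t^*+2$.

In that iteration, $J$ and every node behind it in $\sigma$ have up-key at least $2G-H>G$. The up-key of $J'$ is at most $G$. The up-sort puts all those nodes ahead of $J'$, so the schedule becomes separated and optimal. It stays optimal by Lemma 1.

*5) Conclusion:* Apply Lemma 2 with $\nu=\lambda/2$. Steadiness and the effect of the stopper persist, as in Corollary 1. Separated schedules still finish at the total transmission time. That time is still at most $2G+H$, so the ratio in (6) persists. Scaling gives positive integers.

Part (b) follows by using the PSPACE-hard programs. For part (a), use the program (5). Its flag is 0 in $\omega_s$ for $s\le2^{n-1}$, so $t^*>2^n$. The counter value $2^n-1$ forces $\alpha_{n-1}\vee\beta_{n-1}=1$, so the flag is 1 in $\omega_{2^n}$. □

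**Corollary 2:** *Fix a tie-breaking rule, and let $L_{\mathrm{out}}$ be the completion time of the schedule that MMM returns on a given instance and start. A number in $[L_{\mathrm{out}},\frac32L_{\mathrm{out}}]$ can be computed with two sorts. For every fixed $1\le\eta<3/2$, computing a number in $[L_{\mathrm{out}},\eta L_{\mathrm{out}}]$ is PSPACE-hard.*

*Proof.* Theorem 1 gives $L_{\mathrm{out}}\le L_1\le\frac32\mathrm{OPT}\le\frac32L_{\mathrm{out}}$. For the hardness, apply Theorem 4(b) with $\frac32-\varepsilon>\eta$, and compare the estimate with $\eta$ times the total transmission time. □

For a polynomial-time tie-breaking rule, MMM can be simulated in polynomial space. Deciding whether it attains the total transmission time from a given start is then PSPACE-complete.

## VIII. CONCLUSION

One iteration of the magic mirror method secures the ratio 3/2, and exponentially many more need not improve on it. Despite its exact steps, strict stopping rule and random start, the method can run for exponentially many iterations and carry out any polynomial-space computation. From a prescribed start, that computation can decide between an optimal schedule and one at nearly the worst possible ratio.

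Two cases are not settled here. Our constructions use $a_i\ne b_i$, so the number of iterations on symmetric channels remains open. We have also proved the gap of $3/2-\varepsilon$ only for a prescribed start, and do not know how much of it survives a random one.

## REFERENCES

[1] Q. Ma, J. Liu, H. Xu, Q. Jia, and R. Xie, "FRACTAL: Data-aware clustering and communication optimization for decentralized federated learning."

[2] S. Sahni and G. Vairaktarakis, "The master-slave paradigm in parallel computer and industrial settings," *Journal of Global Optimization*, vol. 9, pp. 357–377, 1996.

[3] W. Yu, H. Hoogeveen, and J. K. Lenstra, "Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard," *Journal of Scheduling*, vol. 7, pp. 333–348, 2004.

[4] J. R. Jackson, "Scheduling a production line to minimize maximum tardiness," Research Report 43, Management Science Research Project, UCLA, 1955.

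[5] J. Adams, E. Balas, and D. Zawack, "The shifting bottleneck procedure for job shop scheduling," *Management Science*, vol. 34, no. 3, pp. 391–401, 1988.

[6] L. Rohwedder, A. Safari, and T. Vredeveld, "A k-swap local search for makespan scheduling," arXiv:2401.05956, 2024.

[7] C. H. Papadimitriou, A. A. Schäffer, and M. Yannakakis, "On the complexity of local search," in *Proc. ACM STOC*, 1990.

[8] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in *Proc. ACM-SIAM SODA*, 2015.

[9] J. Fearnley and R. Savani, "The complexity of the simplex method," in *Proc. ACM STOC*, 2015.

[10] P. Orponen, "On the computational power of discrete Hopfield nets," in *Proc. ICALP*, LNCS 700, 1993.

[11] R. H. Krambeck, C. M. Lee, and H.-F. S. Law, "High-speed compact circuits with CMOS," *IEEE Journal of Solid-State Circuits*, vol. 17, no. 3, pp. 614–619, 1982.
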